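# Learning Disjunctions from Slightly Inaccurate Supervision Is as Hard as Learning DNF for Statistical Query Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—In many labeling tasks a positive label can be trusted, while a positive instance is missed with a probability that depends on the instance. Guarantees for this setting usually assume that the probability is at most some $h<1$. We show that, for distribution-free statistical query (SQ) learners and concept classes closed under unions, the assumption does not make learning easier. Arbitrary one-sided noise on a class reduces to $h$-bounded one-sided noise on unions of two of its concepts, for any $h>0$ and even when the class-prior is known. Consequently, for every fixed $h\in(0,1)$, learning disjunctions to small clean error under this noise has the same SQ complexity as learning noise-free DNF formulas, up to polynomial changes in the complexity and its parameters. This ties Sloan's problem on noisy disjunctions to Valiant's problem on DNF. The hardness direction also holds for running time, and for SQ learners that use unlabeled data without restriction. For unrestricted algorithms we prove a weaker statement: a polynomial-time learner would learn logarithmic-size juntas under the uniform distribution in polynomial time.

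**Index Terms**—weakly supervised learning, instance-dependent label noise, Massart noise, statistical queries, DNF formulas.

## 1 Introduction

Weak supervision is often reliable in one direction only. A file reported as buggy does contain a bug, but a file that passed review may contain one too, and subtle bugs are missed more often than obvious ones. Zhang, Zhao, Jiang and Zhou [1] studied this *one-sided instance-dependent* noise in the presence of abundant unlabeled data. They call the probability of missing a positive instance its *hardness*, and their excess risk bounds assume that the hardness never exceeds some $h<1$.

This assumption matters statistically, because a positive region that is never reported cannot be recovered. In this paper we ask whether it also matters computationally. If every positive instance is reported with probability at least 99%, is learning easier than when an adversary may hide any positives it likes?

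The question is open even for disjunctions, where an instance is positive if at least one of several unknown features is present. Learning them under bounded instance-dependent noise, also called Massart noise, is a problem going back to Sloan [2], [3], [4]. The observed labels can be predicted with error close to the noise bound in polynomial time [5], but this does not recover the true labels. For that goal, the published bounds we know are a superpolynomial SQ lower bound [6], [7] and an upper bound of $2^{\widetilde O(d^{1/3})}$ in dimension $d$ [8]. The upper bound is an agnostic algorithm and makes no use of $h$.

Without a bound on the noise, there is a classical explanation for the difficulty. A learner would also learn DNF formulas [9], [10], which is a central open problem from Valiant's work [11]. The reduction treats all terms but one as noise, so the noise rate equals one on part of the domain. Bounded noise excludes exactly this situation, and one might hope that it avoids the DNF barrier.

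We show that for SQ learners it does not. Suppose that a distribution $A$ contains only positives, that $B$ contains some negatives, and that the two are hard to tell apart. Call a *pair* of instances positive if either member is positive, and generate labeled pairs as follows.

- For a negative label, draw both members from $B$.
- For a positive label, draw one member from $B$. If it is truly negative, draw its partner from $A$, and otherwise from $B$. Order the two at random.

Positive labels are always correct. Every truly positive pair is at least half as likely under the second rule as under the first, so the noise is now bounded. Yet any test that distinguishes the two rules yields a test that distinguishes $A$ from $B$. Sampling from the second rule would require the unknown concept, but an SQ learner can be simulated without doing so.

The contributions are the following.

1. **Bounded noise is as hard as arbitrary noise.** An SQ learner for unions under bounded one-sided noise gives a learner for the original class under arbitrary one-sided noise. This holds for query cost (Corollary 2). For fixed $h$ it also holds for running time, even if the learner uses unlabeled data freely (Theorem 2).
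2. **Equivalence with DNF.** For fixed $h\in(0,1)$, disjunctions under $h$-bounded one-sided noise and noise-free DNF have polynomially related SQ complexities (Corollary 3). The hardness direction multiplies the dimension only by a constant, and it applies to two-sided Massart noise as well.
3. **Unrestricted learners.** Any polynomial-time learner for disjunctions under this noise learns $O(\log d)$-juntas under the uniform distribution in polynomial time (Theorem 4).

Section 2 discusses earlier work and Section 3 fixes the models. Sections 4 and 5 treat running time and query cost. Section 6 treats unrestricted learners, and Section 7 concludes.

## 2 Related Work

One-sided instance-dependent noise also appears as positive-unlabeled learning with selection bias [12]. With $h<1/2$ it is a special case of Massart noise [2], [3]. Diakonikolas, Gouleakis and Tzamos [5] gave the first efficient distribution-free algorithm whose noisy error approaches the noise bound. They also asked for nontrivial reductions between the Massart and agnostic models. Chen et al. [6], building on Feldman's lower bound for conjunctions [7], proved a superpolynomial SQ lower bound for attaining the optimal error. Stronger inapproximability results are known for halfspaces [13], [14], [15]. These works construct particular hard distributions. Our reduction starts from an arbitrary instance of the one-sided agnostic problem, and gives a reduction of the kind requested in [5] for SQ learners.

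Learning under arbitrary one-sided noise is the *reliable* learning of Kalai, Kanade and Mansour [10], developed further by Kanade and Thaler [16]. Its connection with DNF follows the argument of Kearns, Schapire and Sellie [9]. Polynomial-size DNF can be learned in time $2^{\widetilde O(d^{1/3})}$ [17] and has SQ complexity $d^{\Omega(\log d)}$ [18]. We do not improve either bound. We show that, up to polynomial changes, the SQ complexity of noisy disjunctions follows that of DNF wherever it lies.

Several of our tools are borrowed. Blum, Kalai and Wasserman [19] used unlabeled examples to fill all but one argument of a query. Lemma 3 uses the boosting argument behind the regularity lemma of Trevisan, Tulsiani and Vadhan [20]. The dimension in Section 5 and its upper bound adapt Feldman's characterization of SQ complexity [21]. Blum and Kalai [22] related bags of independent instances to one-sided noise. Our product construction resembles hardness amplification for dual polynomials [23]. The new step is the pair of constructions in Theorems 1 and 3(a), which turn unbounded noise into pointwise bounded noise.

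## 3 Preliminary

Throughout, $\mathcal X$ is finite and $\mathcal C$ is a class of concepts $f:\mathcal X\to\{-1,+1\}$ that contains a nonconstant concept. Write $Z_f=f^{-1}(-1)$. A *test* is a function with values in $[-1,1]$. For a signed measure $\mu$, write $\mu\phi=\sum_x\mu(x)\phi(x)$. The notation $\mathrm{poly}(\cdot)$ hides only absolute constants.

### 3.1 Learning from One-sided Inaccurate Supervision

An instance $x$ is drawn from an arbitrary unknown distribution $D$, its true label is $f(x)$, and we observe a label $\widehat y$. If $f(x)=-1$, then $\widehat y=-1$. If $f(x)=+1$, then $\widehat y=-1$ with an unknown probability $h_P(x)$, the hardness. The noise is *$h$-bounded* if $h_P\le h$ everywhere. The class-prior is $\pi_P=\Pr[f(x)=+1]$, and the goal is a classifier $g$, not necessarily in $\mathcal C$, with small clean error

$$R(g)=\Pr[g(x)\ne f(x)].$$

For $h<1/2$, the excess error of $g$ over $f$ on the observed labels lies between $(1-2h)R(g)$ and $R(g)$. Our goal is therefore the usual one of approaching the optimal error under Massart noise.

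When the hardness is unbounded, $f$ is not identifiable. We use the following goal, which implies the negative reliable guarantee of [10].

**Definition 1** (Reliable Classifier)**.** Fix any distribution of $(x,\widehat y)$. A concept $f$ is *compatible* if $\Pr[f(x)=-1,\widehat y=+1]=0$. A classifier $g$ is *$\epsilon$-reliable* for $\mathcal C$ if

$$\Pr[g(x)=-1,\widehat y=+1]\le\epsilon$$

and $\Pr[g(x)=+1,f(x)=-1]\le\epsilon$ for every compatible $f\in\mathcal C$.

**Lemma 1.** *Let $g$ be $\epsilon$-reliable for $\mathcal C$.*

*(a) If the labels come from $f\in\mathcal C$ with $h$-bounded noise, then $R(g)\le2\epsilon/(1-h)$.*

*(b) If the labels come without noise from $f_1\wedge\dots\wedge f_s$, with all $f_i\in\mathcal C$, then $R(g)\le(s+1)\epsilon$.*

*Proof.* In (a), $f$ is compatible, so false positives have mass at most $\epsilon$. Each true positive is reported with probability at least $1-h$, so false negatives have mass at most $\epsilon/(1-h)$. In (b), every $f_i$ is compatible, so false positives have mass at most $s\epsilon$. False negatives have mass at most $\epsilon$. □

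Let $\mathcal C^{\vee m}$ consist of the concepts $f_1(x_1)\vee\dots\vee f_m(x_m)$ on $\mathcal X^m$ with $f_i\in\mathcal C$, where $+1$ means true. Define $\mathcal C^{\wedge m}$ in the same way with conjunctions. A family $(\mathcal C_d)$ indexed by dimension is *closed under unions* if $\mathcal C_d^{\vee m}\subseteq\mathcal C_{md}$.

Examples are the class $\mathrm{OR}_d$ of disjunctions of literals on $\{0,1\}^d$, the $k$-DNF formulas, and the complements of axis-parallel boxes on a grid. We write $\mathrm{DNF}_{d,s}$ for DNF formulas on $d$ variables with at most $s$ terms.

### 3.2 Learning from Statistical Queries and Unlabeled Data

A *statistical query* [24] is a test $\phi(x,\widehat y)$. A valid answer with tolerance $\tau$ is any number within $\tau$ of its expectation. The model describes methods in which labels enter through sample averages, such as gradient steps on a reweighted loss.

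**Definition 2** (SQ Learner)**.** An *SQ learner of cost $q$* makes at most $q$ adaptive queries with tolerance $1/q$. Its computation is unrestricted.

**Definition 3** (Semi-supervised SQ Learner)**.** A *semi-supervised SQ learner of time $T$* runs for at most $T$ steps and makes queries with tolerance $1/T$. It may also draw unlabeled instances from $D$ and process them in any way. Its queries and its output can be evaluated in time $T$.

Both kinds may be randomized. They must succeed with probability at least $2/3$, for every admissible distribution and every valid way of answering. In the bounded-noise task they are also told $\pi_P$ to within their tolerance. We enforce the resource bounds on every run, including runs with invalid answers. Arithmetic has unit cost, and $T$ is an integer at least as large as the length of an instance.

Let $Q_h(\mathcal C,\epsilon)$ be the least cost of an SQ learner that achieves $R(g)\le\epsilon$ under $h$-bounded noise. Thus $Q_0$ is the noise-free cost. Let $Q_{\rm arb}(\mathcal C,\epsilon)$ be the least cost of finding an $\epsilon$-reliable classifier for an arbitrary distribution of $(x,\widehat y)$.

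All our reductions between these tasks pass through one intermediate problem.

**Definition 4** (Contrast)**.** For $\alpha\in(0,1]$, an *$\alpha$-contrast* is a triple $I=(f,A,B)$, where $f\in\mathcal C$ and $A,B$ are distributions on $\mathcal X$ with $A(Z_f)=0$ and $B(Z_f)\ge\alpha$. A test $\phi$ *$\gamma$-separates* $A$ and $B$ if $|A\phi-B\phi|\ge\gamma$.

The positives in $B$ may lie entirely outside the support of $A$. This is how unbounded hardness appears in a contrast.

## 4 Learning from Arbitrary Noise via Bounded Noise

In this section we convert a semi-supervised SQ learner for bounded noise into an algorithm for arbitrary one-sided noise. We first rewrite a contrast as a task with small hardness. We then extract a separating test from the learner, and finally combine such tests into a classifier.

### 4.1 Rewriting a Contrast as a Bounded-Noise Task

**Notations and Settings.** Fix an $\alpha$-contrast $(f,A,B)$ and an integer $m\ge1$. Put $Z=Z_f$, let $z$ be its indicator, and define

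$$M=\frac{A+B}{2},\qquad \psi=\frac{B-A}{A+B},\qquad w=2z-\psi,$$

with $\psi=1$ wherever $M=0$. Both $\psi$ and $w$ take values in $[-1,1]$, and both equal $1$ on $Z$.

**Definition 5** (Product Task)**.** The *product task* $\mathcal D$ has marginal $M^m$, target $F(\mathbf x)=f(x_1)\vee\dots\vee f(x_m)$, and hardness

$$h_P(\mathbf x)=2^{-m}\Big(1-\prod_{i=1}^m w(x_i)\Big).$$

The *null task* $\mathcal D_0$ has the same marginal. Its label is independent of $\mathbf x$ and is positive with probability $1-2^{-m}$.

For a test $G$ on $\mathcal X^m$, fixing all coordinates but the $i$-th gives a *slice* $G(\mathbf x_{-i},\cdot)$, which is a test on $\mathcal X$. Define

$$\mathrm{Adv}(G)=\max_i\ \mathbb E_{\mathbf x_{-i}\sim M^{m-1}}\big|(B-A)\,G(\mathbf x_{-i},\cdot)\big|.$$

**Theorem 1.** *The product task has the following properties.*

*(a) Its noise is $2^{1-m}$-bounded.*

*(b) For every query $\phi$, the test $G_\phi=\frac12(\phi(\cdot,+1)-\phi(\cdot,-1))$ satisfies $|\mathcal D\phi-\mathcal D_0\phi|\le\mathrm{Adv}(G_\phi)$.*

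*(c) Every classifier $g$ satisfies $\mathrm{Adv}(g)\ge4(\alpha/2)^m-4R(g)$.*

*Proof.* Part (a) follows from $|w|\le1$.

For (b), let $e(\mathbf x)=\Pr[\widehat y=+1\mid\mathbf x]$ under $\mathcal D$. Since $h_P$ vanishes on $Z^m$,

$$e(\mathbf x)=1-\prod_i z(x_i)-h_P(\mathbf x)=1-2^{-m}-\Big(\prod_i z(x_i)-\prod_i\frac{w(x_i)}2\Big).$$

Replace the factors $z$ by $w/2$ one at a time. As $z-w/2=\psi/2$, this gives

$$e(\mathbf x)=1-2^{-m}-\sum_{i=1}^m2^{-i}\psi(x_i)\,c_i(\mathbf x_{-i}),\tag{1}$$

where $c_i=\prod_{j<i}w(x_j)\prod_{j>i}z(x_j)\in[-1,1]$. Using (1) and $2M(x)\psi(x)=B(x)-A(x)$, we obtain

$$\begin{aligned}\mathcal D\phi-\mathcal D_0\phi&=2\,\mathbb E_{M^m}\big[(e-1+2^{-m})G_\phi\big]\\&=-\sum_{i=1}^m2^{-i}\,\mathbb E_{\mathbf x_{-i}}\big[c_i(\mathbf x_{-i})\,(B-A)G_\phi(\mathbf x_{-i},\cdot)\big].\end{aligned}$$

The weights $2^{-i}$ sum to less than one, which proves (b).

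For (c), let $\mathbf x_{-m}\in Z^{m-1}$, so that $F(\mathbf x_{-m},\cdot)=f$. We have $(A-B)f=2B(Z)=4M(Z)$, and $|A-B|\le2M$ pointwise. Hence

$$(A-B)\,g(\mathbf x_{-m},\cdot)\ge4M(Z)-4\Pr_{x_m\sim M}[g(\mathbf x)\ne F(\mathbf x)].$$

Integrating over $Z^{m-1}$ against $M^{m-1}$ gives $\mathrm{Adv}(g)\ge4M(Z)^m-4R(g)$. Finally, $M(Z)\ge\alpha/2$. □

**Remark 1.** We cannot generate the labels of $\mathcal D$ without knowing $f$. We can, however, generate its unlabeled data and all of $\mathcal D_0$ from samples of $A$ and $B$. By Theorem 1, a learner that is given answers from $\mathcal D_0$ reveals a separating test whether or not those answers are valid.

### 4.2 Finding a Separating Test via Unlabeled Data

A *separator* with parameters $(\alpha,\gamma,\delta)$ is a procedure that has access to two distributions $A,B$ and always returns a test. If $(f,A,B)$ is an $\alpha$-contrast for some $f\in\mathcal C$, the test must $\gamma$-separate $A$ and $B$ with probability at least $1-\delta$.

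**Lemma 2.** *Let $\epsilon_0=\frac12(\alpha/2)^m$. Suppose that a semi-supervised SQ learner of time $T\ge1/\epsilon_0$ learns $\mathcal C^{\vee m}$ to error $\epsilon_0$ under $2^{1-m}$-bounded noise. Then there is a separator with parameters $(\alpha,1/(8T),\delta)$ that uses samples from $A$ and $B$ and runs in time $\mathrm{poly}(T,\log(1/\delta))$.*

*Proof.* Let $\tau=1/T$. Run the learner once for each guess of the class-prior in $\{0,\tau,\dots,1\}$, supplying unlabeled data from $M^m$. Answer each query by its mean on $\lceil8T^2\ln(24T)\rceil$ fresh draws from $\mathcal D_0$. Record $G_\phi$ for each query $\phi$, and record the output $g$.

Consider a run whose guess is within $\tau$ of the true class-prior. By Hoeffding's inequality, with probability at least $11/12$ each of its answers is within $\tau/2$ of $\mathcal D_0\phi$.

Compare it with an ideal run that uses the same randomness but replaces every answer that is invalid for $\mathcal D$ by $\mathcal D\phi$. The ideal run succeeds with probability at least $2/3$. With probability at least $1/2$ both events hold, and there are then two cases.

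- The runs coincide. Then $R(g)\le\epsilon_0$, and Theorem 1(c) gives $\mathrm{Adv}(g)\ge4\epsilon_0\ge\tau/2$.
- The runs first differ in the answer to a query $\phi$. Then $|\mathcal D\phi-\mathcal D_0\phi|>\tau/2$, and Theorem 1(b) gives $\mathrm{Adv}(G_\phi)>\tau/2$.

After $\lceil\log_2(3/\delta)\rceil$ repetitions, some recorded $G$ has $\mathrm{Adv}(G)\ge\tau/2$, except with probability $\delta/3$.

Every slice $\phi$ satisfies $|A\phi-B\phi|\le2$. For the maximizing coordinate $i$, a random slice of $G$ therefore $(\tau/4)$-separates $A$ and $B$ with probability at least $\tau/8$. Draw $\lceil8T\ln(3/\delta)\rceil$ slices for each recorded test and each coordinate. One of them is $(\tau/4)$-separating, except with a further probability $\delta/3$.

Estimate $|A\phi-B\phi|$ for all drawn slices to within $\tau/16$, with total failure probability $\delta/3$. The slice with the largest estimate is then $(\tau/8)$-separating. Since $m\le\log_2T$, the running time is as claimed. □

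### 4.3 Our Approach

We now turn a separator into a reliable learner. Fix $\epsilon,\gamma\in(0,1]$, put $\sigma=\gamma\epsilon/16$, and let $e(x)=\Pr[\widehat y=+1\mid x]$ for the given data on $\mathcal X$.

First estimate $De$ to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, output $g\equiv-1$. Otherwise $De\ge\epsilon/2$, and we maintain a predictor $p:\mathcal X\to[0,1]$, initially zero.

To *check* a test $\phi$, estimate $D[(e-p)\phi]$ to within $\sigma$. This quantity is the expectation of the query $(\mathbf 1[\widehat y=+1]-p(x))\phi(x)$. The test *passes* if the estimate has absolute value below $2\sigma$. Otherwise, let $\xi$ be the sign of the estimate, replace $p$ by $p+\xi\sigma\phi$ clipped to $[0,1]$, and begin a new round.

Each round checks the following tests in order:

1. the constant $1$;
2. the indicator of $\{p<\epsilon/2\}$;
3. the separator's output on $A(x)=D(x)e(x)/De$ and $B(x)=D(x)p(x)/Dp$.

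If all three pass, output the classifier $g$ that is positive exactly where $p\ge\epsilon/2$.

**Lemma 3.** *Suppose that the separator has parameters $(\epsilon^2/2,\gamma,\delta)$ and that all estimates have the stated accuracy. Then there are at most $K=1+\sigma^{-2}$ rounds, and $De,Dp\ge\epsilon/4$ whenever the separator is called. The output is $\epsilon$-reliable with probability at least $1-K\delta$.*

*Proof.* The initial step outputs $g\equiv-1$ only if $De\le\epsilon$, in which case $g$ is $\epsilon$-reliable.

At an update, $\xi D[(e-p)\phi]\ge\sigma$. Clipping cannot move $p$ away from $e$, so $D[(e-p)^2]$ falls by at least $2\sigma^2-\sigma^2=\sigma^2$. It starts at most at one, which bounds the number of rounds.

A test that passes satisfies $|D[(e-p)\phi]|\le3\sigma$. After the first test passes, $Dp\ge\epsilon/2-3\sigma\ge\epsilon/4$. In the final round, the second test gives

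$$\Pr[g=-1,\widehat y=+1]=D\big[e\,\mathbf 1[p<\epsilon/2]\big]\le\epsilon/2+3\sigma\le\epsilon.$$

For the third test, write

$$D[(e-p)\phi]=De\cdot(A\phi-B\phi)+(De-Dp)\,B\phi.$$

It follows that $|A\phi-B\phi|\le12\sigma/\epsilon<\gamma$. Unless some call to the separator failed, no $(f,A,B)$ is therefore an $(\epsilon^2/2)$-contrast. Every compatible $f$ has $A(Z_f)=0$, so it must have $B(Z_f)<\epsilon^2/2$. Hence

$$\Pr[g=+1,f=-1]\le\frac2\epsilon\,D[p\,\mathbf 1_{Z_f}]\le\frac2\epsilon\,B(Z_f)\le\epsilon.\qquad\square$$

**Theorem 2** (Running Time)**.** *Let $h,\epsilon\in(0,1)$, $m=\lceil\log_2(2/h)\rceil$ and $\epsilon_0=\frac12(\epsilon/2)^{2m}$. Suppose that a semi-supervised SQ learner of time $T$ learns $\mathcal C^{\vee m}$ to error $\epsilon_0$ under $h$-bounded noise. Then, given examples from any distribution of $(x,\widehat y)$, one can find an $\epsilon$-reliable classifier for $\mathcal C$ with probability $1-\delta$ in time $\mathrm{poly}(T,1/\epsilon_0,\log(1/\delta))$.*

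*Proof.* Increase $T$ if necessary so that $T\ge1/\epsilon_0$. Since $2^{1-m}\le h$, Lemma 2 with $\alpha=\epsilon^2/2$ supplies a separator with $\gamma=1/(8T)$. Use it in Lemma 3.

To sample from $A$, keep examples with positive labels. To sample from $B$, keep an instance $x$ with probability $p(x)$. Both acceptance probabilities are at least $\epsilon/4$. The predictor $p$ is evaluated by replaying its updates, and each estimate is computed on fresh examples. There are polynomially many such steps, so Hoeffding's inequality and a union bound finish the proof. □

**Corollary 1** (From Noisy Disjunctions to DNF)**.** *Let $m=\lceil\log_2(2/h)\rceil$ and $\epsilon_0=\frac12(\epsilon/(2s+2))^{2m}$. Suppose that a semi-supervised SQ learner of time $T$ learns $\mathrm{OR}_{md}$ to error $\epsilon_0$ under $h$-bounded noise. Then $\mathrm{DNF}_{d,s}$ can be learned to error $\epsilon$ under every distribution, with probability $1-\delta$, in time $\mathrm{poly}(T,1/\epsilon_0,\log(1/\delta))$.*

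*Proof.* Negating the labels turns the target into a conjunction of at most $s$ disjunctions. Apply Theorem 2 with accuracy $\epsilon/(s+1)$, and then Lemma 1(b). □

**Remark 2.** For $h=1\%$ we have $m=8$. Suppose that such a learner took time $2^{O(d^c)}$ at every inverse-polynomial error, for some $c>0$. Then polynomial-size DNF could be learned in time $2^{O(d^c)}$, and any $c<1/3$ would improve on [17]. The same holds for learners that tolerate two-sided Massart noise, since it includes the one-sided case.

## 5 The Query Complexity of Learning from Bounded Noise

We now turn to the SQ learners of Definition 2. Here unions of two concepts suffice for every $h$, and a converse also holds. We relate all the tasks to a single quantity.

### 5.1 The Contrast Dimension

**Notations and Settings.** For a reference distribution $\nu$ on $\mathcal X$, a contrast $I=(f,A,B)$ and a test $\phi$, put

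$$\Delta_\nu(I,\phi)=\max\{|A\phi-\nu\phi|,\ |B\phi-\nu\phi|\}.$$

**Definition 6** (Contrast Dimension)**.** Let

$$\kappa(\mathcal C,\alpha)=\inf_{\nu,\mu}\ \max_\phi\ \mathbb E_{I\sim\mu}\,\Delta_\nu(I,\phi),$$

where $\mu$ ranges over finitely supported distributions on $\alpha$-contrasts. The *contrast dimension* is $\Lambda(\mathcal C,\alpha)=1/\kappa(\mathcal C,\alpha)$.

Every $\alpha$-contrast has $\|A-B\|_1\ge2\alpha$. Averaging over the indicators of single points therefore gives

$$\alpha/|\mathcal X|\le\kappa(\mathcal C,\alpha)\le2.\tag{2}$$

**Theorem 3.** *Let $h,\alpha,\epsilon\in(0,1)$ and $r=\lceil\alpha^{-1}\ln(|\mathcal X|/\alpha)\rceil$. Then*

*(a) $\Lambda(\mathcal C,\alpha)\le6\,Q_h(\mathcal C^{\vee2},h\alpha^2/4)^2+6/\alpha$;*

*(b) $\Lambda(\mathcal C,\alpha)\le\frac32(r+1)\big(Q_0(\mathcal C^{\wedge r},1/4)^2+4\big)$;*

*(c) $Q_{\rm arb}(\mathcal C,\epsilon)\le\mathrm{poly}\big(\Lambda(\mathcal C,\epsilon^2/2),\ 1/\epsilon,\ \ln|\mathcal X|\big)$.*

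The next two subsections prove the theorem.

### 5.2 Bounding the Dimension via Learners

We use the following standard argument.

**Lemma 4.** *Let $\mathcal D$ be a random task with a fixed class-prior, and let $\mathcal D_0$ be a fixed labeled distribution. Suppose that $\mathbb E|\mathcal D\phi-\mathcal D_0\phi|\le\eta$ for every query $\phi$. If an SQ learner of cost $q$ achieves error $\epsilon$ on these tasks, then some fixed classifier $g$ satisfies $\Pr_{\mathcal D}[R(g)\le\epsilon]\ge2/3-q^2\eta$.*

*Proof.* Give the learner the exact class-prior. Answer $\mathcal D_0\phi$ whenever this is valid, and $\mathcal D\phi$ otherwise. For fixed coins, the run that always receives $\mathcal D_0\phi$ does not depend on $\mathcal D$. By Markov's inequality, each of its answers is invalid with probability at most $q\eta$. It therefore agrees with the actual run except with probability $q^2\eta$. Average over the coins and fix the best choice. □

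For parts (a) and (b), take any $\kappa'>\kappa(\mathcal C,\alpha)$ and choose $\nu,\mu$ such that

$$\mathbb E_{I\sim\mu}\,\Delta_\nu(I,\phi)\le\kappa'\quad\text{for every test }\phi.\tag{3}$$

Replacing $B$ by a mixture of $B$ and $A$ does not increase $\Delta_\nu$. We may therefore assume that $B(Z_f)=\alpha$ exactly.

Let $I_1,\dots,I_t$ be independent draws from $\mu$. For every fixed test $G$ on $\mathcal X^t$,

$$\mathbb E\big|(A_1\otimes\dots\otimes A_t)G-\nu^tG\big|\le t\kappa',\tag{4}$$

and the same holds for the $B_i$. To see this, replace the factors by $\nu$ one at a time. The $i$-th difference is $A_i-\nu$ applied to a test that is independent of $I_i$, so (3) bounds it.

*Proof of Theorem 3(a).* Draw $(f_1,A_1,B_1)$ and $(f_2,A_2,B_2)$ independently from $\mu$. Write $B_i=B_i^-+B_i^+$ for the unnormalized restrictions of $B_i$ to $Z_{f_i}$ and to its complement. Define two probability distributions on $\mathcal X^2$:

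$$\begin{aligned}N&=B_1\otimes B_2,\\P&=\tfrac12\big(B_1^-\otimes A_2+B_1^+\otimes B_2\big)+\tfrac12\big(A_1\otimes B_2^-+B_1\otimes B_2^+\big).\end{aligned}$$

Let $F=f_1(x_1)\vee f_2(x_2)$. Then $P=0$ where $F=-1$, and $P\ge N/2$ pointwise where $F=+1$.

Put $\beta=h/2$. With probability $1-\beta$, the task $\mathcal D$ draws from $P$ and gives the label $+1$. Otherwise it draws from $N$ and gives the label $-1$. This is one-sided noise for the target $F$, and on positive instances in the support,

$$h_P=\frac{\beta N}{(1-\beta)P+\beta N}\le\frac{2\beta}{1+\beta}\le h.$$

The class-prior is always $1-\beta\alpha^2$.

Next, observe that

$$P-N=\tfrac12\,B_1^-\otimes(A_2-B_2)+\tfrac12\,(A_1-B_1)\otimes B_2^-.$$

Integrating a fixed test $G$ against $B_1^-$ gives a function of $x_2$ that is bounded by $\alpha$ and independent of the second contrast. The other term is symmetric. Since $|A\phi-B\phi|\le2\Delta_\nu(I,\phi)$, (3) yields

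$$\mathbb E|PG-NG|\le2\alpha\kappa'.\tag{5}$$

Let $\mathcal D_0$ have marginal $\nu^2$ and an independent label that is positive with probability $1-\beta$. By (4) and (5), Lemma 4 applies with $\eta=4\kappa'$.

Finally, fix a classifier $g$. Since $1-\beta\ge\beta$ and $N(F=-1)=\alpha^2$,

$$\begin{aligned}R(g)&\ge(1-\beta)\,P(g=-1)+\beta\,N(g=+1,F=-1)\\&\ge\beta\big(\alpha^2+P(g=-1)-N(g=-1)\big).\end{aligned}$$

Thus $R(g)\le h\alpha^2/4$ requires $N(g=-1)-P(g=-1)\ge\alpha^2/2$. By (5), this has probability at most $4\kappa'/\alpha$. With $q=Q_h(\mathcal C^{\vee2},h\alpha^2/4)$, Lemma 4 gives

$$2/3-4q^2\kappa'\le4\kappa'/\alpha.$$

Letting $\kappa'$ decrease to $\kappa(\mathcal C,\alpha)$ proves the claim. □

*Proof of Theorem 3(b).* Draw $r$ independent contrasts from $\mu$, and let $F=f_1(x_1)\wedge\dots\wedge f_r(x_r)$. With probability $1/2$, the task draws from $\bigotimes_iA_i$ and gives the label $+1$. Otherwise it draws from $\bigotimes_iB_i$ conditioned on $F=-1$, and gives the label $-1$. This task is noise-free and has class-prior $1/2$.

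The conditioning removes mass $(1-\alpha)^r\le\alpha/|\mathcal X|$, which is at most $\kappa'$ by (2). It therefore changes the mean of a test by at most $2\kappa'$. Let $\mathcal D_0$ have marginal $\nu^r$ and an independent fair label. By (4), Lemma 4 applies with $\eta=(r+1)\kappa'$.

For a fixed $g$, the query $\mathbf 1[g(\mathbf x)\ne\widehat y]$ has mean $1/2$ under $\mathcal D_0$ and mean $R(g)$ under the task. Hence $\Pr[R(g)\le1/4]\le4\eta$. With $q=Q_0(\mathcal C^{\wedge r},1/4)$ we obtain $2/3\le(q^2+4)(r+1)\kappa'$, and the claim follows. □

### 5.3 Learning via the Dimension

*Proof of Theorem 3(c).* Let $\alpha=\epsilon^2/2$ and $\kappa=\kappa(\mathcal C,\alpha)$. We build a separator that uses only queries.

Fix $\nu$. The function $\phi\mapsto\mathbb E_\mu\Delta_\nu(I,\phi)$ is convex, so its maximum is attained in the finite set $\{-1,+1\}^{\mathcal X}$. Consider the vectors $(\Delta_\nu(I,\phi))_\phi$ indexed by this set, one for each $\alpha$-contrast. By Definition 6, their convex hull is disjoint from the open convex set of vectors with all entries below $\kappa$. A separating hyperplane gives a distribution $\rho_\nu$ on tests such that

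$$\mathbb E_{\phi\sim\rho_\nu}\Delta_\nu(I,\phi)\ge\kappa\quad\text{for every $\alpha$-contrast }I.$$

Since $\Delta_\nu\le2$, we have $\Delta_\nu(I,\phi)\ge\kappa/2$ with probability at least $\kappa/4$.

The separator starts with $\nu$ uniform. At each step it draws $\phi\sim\rho_\nu$ and obtains estimates $a,b$ of $A\phi,B\phi$ to within $\kappa/32$.

- If $|a-b|\ge\kappa/8$, it returns $\phi$, which is $(\kappa/16)$-separating.
- Otherwise, if $|a-\nu\phi|\ge\kappa/4$, it replaces $\nu$ by the distribution proportional to $\nu(x)\exp(\xi\lambda\phi(x))$. Here $\lambda=\kappa/8$ and $\xi$ is the sign of $a-\nu\phi$.

Suppose that $\Delta_\nu(I,\phi)\ge\kappa/2$ and the first case does not occur. Then $|a-\nu\phi|\ge\kappa/2-\kappa/32-\kappa/8\ge\kappa/4$. On an $\alpha$-contrast, each step therefore returns or updates with probability at least $\kappa/4$.

At an update, $\xi(A\phi-\nu\phi)\ge\lambda$. By Hoeffding's lemma, the change in $\mathrm{KL}(A\|\nu)$ is

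$$-\xi\lambda A\phi+\ln\nu[\exp(\xi\lambda\phi)]\le-\lambda^2+\lambda^2/2.$$

This divergence is nonnegative and starts at most at $\ln|\mathcal X|$. There are thus at most $U=128\kappa^{-2}\ln|\mathcal X|$ updates, and the expected number of steps is at most $4(U+1)/\kappa$. Stop after $\lceil4(U+1)/(\kappa\delta)\rceil$ steps, returning the zero test if necessary. By Markov's inequality, this is a separator with parameters $(\alpha,\kappa/16,\delta)$.

Apply Lemma 3 with $\delta=1/(3K)$. The means $A\phi=D[e\phi]/De$ and $B\phi=D[p\phi]/Dp$ are ratios of query expectations with denominators at least $\epsilon/4$. Tolerance $\kappa\epsilon/512$ suffices for these and for all the other estimates. The number of queries is polynomial in $1/\kappa$, $1/\epsilon$ and $\ln|\mathcal X|$. □

### 5.4 The Equivalence

Combining parts (a) and (c) removes the bound on the hardness.

**Corollary 2** (From Bounded to Arbitrary Noise)**.** *For every class $\mathcal C$ and all $h,\epsilon\in(0,1)$,*

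$$Q_{\rm arb}(\mathcal C,\epsilon)\le\mathrm{poly}\big(Q_h(\mathcal C^{\vee2},h\epsilon^4/16),\ 1/\epsilon,\ \ln|\mathcal X|\big).$$

Lemma 1(a) gives the reverse bound $Q_h(\mathcal C,\epsilon)\le Q_{\rm arb}(\mathcal C,(1-h)\epsilon/2)$. For a family closed under unions, every fixed $h\in(0,1)$ is therefore polynomially equivalent to having no bound at all.

**Corollary 3** (Equivalence with DNF)**.** *Let $h,\epsilon\in(0,1)$. Put $\alpha=(1-h)^2\epsilon^2/8$ and $r=\lceil\alpha^{-1}\ln(2^d/\alpha)\rceil$. Then*

$$Q_0(\mathrm{DNF}_{d,s},\epsilon)\le\mathrm{poly}\Big(Q_h\Big(\mathrm{OR}_{2d},\frac{h\epsilon^4}{16(s+1)^4}\Big),\ d,\ s,\ 1/\epsilon\Big),$$

$$Q_h(\mathrm{OR}_d,\epsilon)\le\mathrm{poly}\big(Q_0(\mathrm{DNF}_{rd,r},1/4),\ r\big).$$

*In particular, for any fixed $h\in(0,1)$, $Q_h(\mathrm{OR}_d,\epsilon)$ is quasi-polynomial in $d/\epsilon$ if and only if $Q_0(\mathrm{DNF}_{d,s},\epsilon)$ is quasi-polynomial in $ds/\epsilon$.*

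*Proof.* For the first bound, negate the labels and apply Lemma 1(b) and Corollary 2 with accuracy $\epsilon/(s+1)$. For the second, apply Lemma 1(a), Theorem 3(c) and Theorem 3(b) in turn. The negation of a concept in $\mathrm{OR}_d^{\wedge r}$ belongs to $\mathrm{DNF}_{rd,r}$. □

**Remark 3.** Parities of $\lfloor\log_2d\rfloor$ variables are DNF formulas with at most $d$ terms, and learning them costs $d^{\Omega(\log d)}$ [18]. Corollary 3 thus gives an unconditional $d^{\Omega(\log d)}$ lower bound at inverse-polynomial error, for every fixed $h>0$ and with the class-prior known. Any stronger SQ lower bound for DNF will transfer in the same way.

**Remark 4.** The other source of supervision in [1] behaves very differently. Suppose that two unlabeled populations share their class-conditional distributions and have known, distinct class-priors. Each class-conditional mean is then a linear combination of the two population means [25]. Given also the target class-prior, every clean query can be answered, so disjunctions are learnable in time polynomial in $d$, $1/\epsilon$ and the inverse gap between the priors [24]. For SQ learners, a second population can thus do what labels with 99% reliability cannot.

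## 6 Unrestricted Learners

The preceding reductions avoid generating the labels of the bounded-noise task, which is why they need an SQ learner. In one important case the labels can be generated. A *$k$-junta* is a function on $\{0,1\}^d$ that depends on at most $k$ coordinates. Learning $O(\log d)$-juntas from uniform examples in polynomial time is a long-standing problem [26], and Vardi [27] gives recent cryptographic evidence for the hardness of learning juntas.

**Theorem 4.** *Let $h\in(0,1)$. Suppose that an algorithm learns $\mathrm{OR}_d$ under $h$-bounded noise to error $h\,16^{-k-1}$ in time $T$, with probability $2/3$ and under every distribution. It may use labeled examples, unlabeled examples and the exact class-prior in any way. Then $k$-juntas can be learned exactly from uniform examples, with probability $2/3$, in time $\mathrm{poly}(T,d,2^k)$.*

*Proof.* Let $J$ be the junta and $V$ its set of relevant coordinates. Constant functions are detected by sampling, so assume $V\ne\emptyset$. Let $A$ be uniform on $J^{-1}(+1)$. A draw from $A$ takes at most $2^k$ examples in expectation.

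Fix $i_0\in V$, and choose $u$ with $J(u)=-1$ whose neighbor in direction $i_0$ is positive. Let $S\subseteq V$ be a minimal set such that $x_S=u_S$ forces $J(x)=-1$. Then $i_0\in S$. By minimality, for each $i\in S$ some positive point differs from $u$ within $S$ only at $i$. That pattern on $S$ has probability at least $2^{-k}$ under $A$.

A trial chooses $W\subseteq[d]$, $v\in\{0,1\}^d$ and $\ell\in[k]$ uniformly at random. With probability at least $4^{-k}/k$, we have $W\cap V=S$, $v_S=u_S$ and $\ell=|S|$. Assume this for now.

Let $P$ be the law of the following point $x'$. Draw $x\sim A$ and independent fair bits $b_j,b_j'$, and set

$$x_j'=\begin{cases}(x_j\oplus v_j)\vee b_j,&j\in W,\\ b_j'\vee b_j,&j\notin W.\end{cases}$$

Let $N$ be the product distribution whose coordinates equal $1$ with probability $3/4$, and let $F=\bigvee_{j\in S}x_j'$.

Under $P$, the coordinates outside $S$ are distributed as under $N$ and are independent of $x_S'$. The pattern $x_S'=0$ never occurs. A pattern $t$ with some $t_i=1$ has probability at least $4^{-k}$, because it occurs when $x_S$ differs from $u_S$ only at $i$ and $b_S=t$. Hence $P=0$ where $F=-1$, and $P\ge4^{-k}N$ where $F=+1$.

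Put $\beta=h4^{-k}/2$. Generate a positive example from $P$ with probability $1-\beta$, and a negative example from $N$ otherwise. The hardness is at most $4^k\beta/(1-\beta)\le h$, and the class-prior is $1-\beta4^{-\ell}$. Run the algorithm on these data. The marginal is at least $\beta N$, so with probability $2/3$ its output satisfies

$$N(g\ne F)\le h16^{-k-1}/\beta=4^{-k}/8.$$

Define the influence of coordinate $j$ as the probability that resampling it under $N$ changes the value of the function. For $F$, it is $\frac32\,4^{-|S|}$ if $j\in S$, and zero otherwise. The influences of $g$ and $F$ differ by at most $4^{-k}/4$. Estimate those of $g$ to within $4^{-k}/8$, and let $S'$ contain the coordinates whose estimates exceed $\frac34\,4^{-k}$. Then $S'=S$.

A trial with wrong guesses may return any set, so we verify each $S'$. Discard it if $|S'|>k$. Otherwise compute the table of values $\mathbb E[J\mid x_{S'}=t]$. These are multiples of $2^{-k}$, so sampling determines them exactly with high probability. Keep the coordinates on which the table depends. Every kept coordinate lies in $V$, and $i_0$ is kept when $S'=S$.

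Each relevant coordinate is thus found with probability $\Omega(4^{-k}/k)$ per trial. After $O(k4^k\log(2k))$ trials, each giving the algorithm at most $T$ steps, we have recovered $V$ with probability at least $0.9$. Another $O(k2^k)$ examples reveal the truth table of $J$ with probability at least $0.9$. □

## 7 Conclusion

A uniform bound on instance-dependent hardness makes the true concept identifiable. For SQ learners and classes closed under unions, it gives no more than a polynomial advantage over arbitrary one-sided noise, even with the class-prior known. In particular, learning disjunctions under 1% one-sided noise is equivalent in SQ complexity to learning DNF. Unlabeled data do not remove the obstacle, since a fast semi-supervised SQ learner would still give a comparably fast DNF algorithm.

Three questions remain open. The first is whether distribution-free DNF learning reduces to this problem for unrestricted algorithms, where we have only the reduction from juntas. The second is whether the converse in Corollary 3 extends to two-sided noise. The third is whether Corollary 2 holds without passing to unions.

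## References

[1] Z.-Y. Zhang, P. Zhao, Y. Jiang, and Z.-H. Zhou, "Learning from incomplete and inaccurate supervision," *IEEE Transactions on Knowledge and Data Engineering*, 2022. Preliminary version in *KDD*, 2019.

[2] R. H. Sloan, "Types of noise in data for concept learning," in *COLT*, 1988.

[3] P. Massart and É. Nédélec, "Risk bounds for statistical learning," *Annals of Statistics*, 2006.

[4] A. Blum, "Machine learning: My favorite results, directions, and open problems," tutorial at *FOCS*, 2003.

[5] I. Diakonikolas, T. Gouleakis, and C. Tzamos, "Distribution-independent PAC learning of halfspaces with Massart noise," in *NeurIPS*, 2019.

[6] S. Chen, F. Koehler, A. Moitra, and M. Yau, "Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability," in *NeurIPS*, 2020.

[7] V. Feldman, "Distribution-independent evolvability of linear threshold functions," in *COLT*, 2011.

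[8] I. Diakonikolas, D. M. Kane, and L. Ren, "Faster algorithms for agnostically learning disjunctions and their implications," in *COLT*, 2025.

[9] M. Kearns, R. Schapire, and L. Sellie, "Toward efficient agnostic learning," *Machine Learning*, 1994.

[10] A. T. Kalai, V. Kanade, and Y. Mansour, "Reliable agnostic learning," *Journal of Computer and System Sciences*, 2012.

[11] L. G. Valiant, "A theory of the learnable," *Communications of the ACM*, 1984.

[12] J. Bekker, P. Robberechts, and J. Davis, "Beyond the selected completely at random assumption for learning from positive and unlabeled data," in *ECML PKDD*, 2019.

[13] I. Diakonikolas and D. M. Kane, "Near-optimal statistical query hardness of learning halfspaces with Massart noise," in *COLT*, 2022.

[14] R. Nasser and S. Tiegel, "Optimal SQ lower bounds for learning halfspaces with Massart noise," in *COLT*, 2022.

[15] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren, "Cryptographic hardness of learning halfspaces with Massart noise," in *NeurIPS*, 2022.

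[16] V. Kanade and J. Thaler, "Distribution-independent reliable learning," in *COLT*, 2014.

[17] A. R. Klivans and R. A. Servedio, "Learning DNF in time $2^{\widetilde O(n^{1/3})}$," *Journal of Computer and System Sciences*, 2004.

[18] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," in *STOC*, 1994.

[19] A. Blum, A. Kalai, and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *Journal of the ACM*, 2003.

[20] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *CCC*, 2009.

[21] V. Feldman, "A general characterization of the statistical query complexity," in *COLT*, 2017.

[22] A. Blum and A. Kalai, "A note on learning from multiple-instance examples," *Machine Learning*, 1998.

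[23] M. Bun and J. Thaler, "Hardness amplification and the approximate degree of constant-depth circuits," in *ICALP*, 2015.

[24] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *Journal of the ACM*, 1998.

[25] N. Lu, G. Niu, A. K. Menon, and M. Sugiyama, "On the minimal supervision for training any binary classifier from only unlabeled data," in *ICLR*, 2019.

[26] E. Mossel, R. O'Donnell, and R. A. Servedio, "Learning functions of $k$ relevant variables," *Journal of Computer and System Sciences*, 2004.

[27] G. Vardi, "Hardness of learning juntas and decision trees from subexponential LWE," arXiv:2611.41514, 2026.
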